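# One Brushstroke Holds the Whole Gallery: Recovering a Finite Training Set from a Single Exact-Score Diffusion Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of its training set does a diffusion model disclose while generating one image? Sampling trajectories are nearly planar, which suggests that the answer is very little. We study the question for the probability flow ODE driven by the exact score of $N$ training images, and prove three results. (i) For almost every seed, an arbitrarily short piece of the trajectory determines all $N$ images and their weights: the training set is the unique smallest point cloud that produces this piece, and the only finite one if it affinely spans pixel space. (ii) For equally weighted images whose pairwise distances lie between a positive constant and $1$, the trajectory stays, with high probability, within $2^{-b}$ of a subspace of dimension $O(b\log(Nb))$. (iii) If, in addition, each image is at least an inverse-polynomial distance from the affine hull of the others, then knowing the states to $O(N\log N)$ bits of precision suffices to recover every image with high probability, while $\Omega(N/\log N)$ bits are necessary in the worst case. None of these bounds depends on the ambient dimension. The recovery is information-theoretic; we make no claim about efficient algorithms or learned scores.

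## 1 Introduction

Suppose a painter has memorized a gallery and sets out to reproduce one of its pictures. We are allowed to watch a single brushstroke. We might hope to guess which picture is being painted. Could we also learn the pictures that are *not* being painted? How closely would we have to look?

The question comes from three parts of Wang and Vastola's account of diffusion models as painters [1]. They observe that two principal components explain over 99% of the variance of a sampling trajectory. They nevertheless extract directions of the image manifold from a single trajectory. And they show that sampling with the exact score of a finite training set is a retrieval process, in which every training image pulls on the state until one wins. It is natural to ask how much of the training set can be read from that one retrieval.

Later work has mostly reinforced the impression that a trajectory says little. Chen et al. find nearly the same low-dimensional shape across seeds, datasets and modalities, and explain much of it with a Gaussian model [2, 3]. Zheng et al. prove that trajectories of a Gaussian mixture with shared isotropic covariance have rank at most $r+1$, where $r$ is the rank of the means [4]. Analyses of the exact empirical score describe how a trajectory is absorbed by one training point [5, 6], and extraction attacks look for training images among many finished samples [7]. In other settings, one trajectory can identify a system that is linear in its parameters [8], $2r+1$ generic experiments suffice for an analytic system with $r$ identifiable parameters [9], and point sources of heat can be recovered from a terminal temperature field [10]. These results do not cover our problem, and we know of no earlier work on it.

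Our main contribution is to answer the question at both infinite and finite precision. We classify all finite point clouds that share a typical trajectory, and find that each of them projects onto the true training set. We then show that, for well-separated and robustly affinely independent images, the precision needed to recover the training set is linear in $N$ up to logarithmic factors. Along the way we prove that the trajectory is exponentially well approximated by low-dimensional subspaces. This explains how a curve can look flat and still encode every image.

## 2 Point cloud diffusion basics

**The sampling ODE.** A *point cloud* is a distribution $p=\sum_{i=0}^{n}\pi_i\delta_{y_i}$ on $\mathbb R^D$ with positive weights and $N=n+1\ge2$ distinct points, called images. As in [1], the state is $x_t$, and the signal and noise scales satisfy $\alpha_t^2+\sigma_t^2=1$. We take $\alpha_T=0$ and a seed $x_T\sim\mathcal N(0,I)$. In the variables $a=\alpha_t/\sigma_t\in[0,\infty)$ and $z(a)=x_t/\sigma_t$, the probability flow ODE [11] is

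$$
\dot z=\hat x_0=\sum_i w_i y_i,\qquad w_i\propto\pi_i\,e^{a\langle z,y_i\rangle-a^2|y_i|^2/2},\qquad z(0)=x_T. \tag{1}
$$

Dots denote $d/da$. Here $\hat x_0$ is the endpoint estimate and the $w_i$ are the softmax retrieval weights of [1]. The vector field is bounded and analytic, so solutions are global and analytic in $a$. The defining property of the flow is that $z(a)$ has the law of $aY+G$, with $Y\sim p$ and $G\sim\mathcal N(0,I)$ independent. Rescaling the data only rescales $a$.

**Centering at the retrieved image.** Almost every trajectory ends at a training image (Appendix A). We label that image $y_0$ and put

$$
v_i=y_i-y_0,\qquad r_i=|v_i|^2,\qquad u(a)=z(a)-ay_0 .
$$

Then $x_t=\alpha_ty_0+\sigma_tu(a)$, and

$$
\dot u=\sum_{i\ge1}w_iv_i,\qquad \frac{w_i}{w_0}=\frac{\pi_i}{\pi_0}\,e^{a\langle u,v_i\rangle-a^2r_i/2}. \tag{2}
$$

**Records and decoders.** For an integer $b\ge2$, a *$b$-bit record* is any curve within Euclidean distance $2^{-b}$ of $x_t$ at every time. Thus $b$ measures the precision of each state. A *decoder* is a measurable map from records to lists of $N$ points. Its *error* is the largest distance between an image and its estimate, under the best matching. Unless stated otherwise, $C$ and $c$ denote positive absolute constants.

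## 3 Preliminary observations about single trajectories

**What does a Gaussian trajectory reveal?** In the closed-form solution of [1], the centered state moves along only one direction in each eigenspace of the covariance. For example, the vertices of a regular simplex have isotropic covariance on their affine hull. Trajectories of their Gaussian fit therefore span at most three dimensions, however large $N$ is. Recovering the vertices requires effects that the Gaussian model omits.

**Can two training sets share a trajectory?** They can. Take a vector $h$ orthogonal to the seed and to all the images, and replace each $y_i$ by the equally weighted pair $y_i\pm h$. The sideways pulls cancel, and the trajectory is unchanged. We will see that balanced splittings of this kind are the only ambiguity.

**Where are the other images stored?** Late in generation, $u(a)$ converges to a vector $\epsilon$, and (2) gives

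$$
w_i\approx\frac{\pi_i}{\pi_0}\,e^{a\langle\epsilon,v_i\rangle-a^2r_i/2}.
$$

Each image thus leaves its own decaying trace in $\dot u$. This resembles Prony's problem of separating a sum of exponentials, but there is feedback. The nearest image, say $y_1$, moves $u$ and so perturbs its own weight by roughly $e^{-a^2r_1}$. This correction exceeds the entire trace of any image with $r_i>2r_1$, so it cannot be discarded as noise.

## 4 Theoretical analysis of the inverse problem

### 4.1 Exact recovery

Let $L=\operatorname{span}\{x_t-\alpha_tx_0:0<t\le T\}$. By analyticity, any time interval of the trajectory determines the whole trajectory, and hence $x_0$ and $L$.

**Theorem 1.** *Let $p$ be any point cloud, in any dimension. For almost every seed, $x_0+L$ contains every image, and the following holds for all point clouds $\tilde p$, of any finite size. The observed trajectory solves the ODE of $\tilde p$ on some nondegenerate time interval if and only if $\tilde p$ is the law of $Y+\xi$, where*

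$$
Y\sim p,\qquad \xi\in L^\perp,\qquad |\xi|\text{ is independent of }Y,\qquad \mathbb E\big[\xi\mid Y,|\xi|\big]=0. \tag{3}
$$

*In particular, $p$ is the only such cloud with at most $N$ points. If its images affinely span $\mathbb R^D$, it is the only such cloud of any finite size.*

The competitor $\tilde p$ may be designed after seeing the seed. Even so, projecting it orthogonally onto $x_0+L$ returns the training set with the correct weights.

The proof (Appendix B) makes use of the feedback. The displacement $u-\epsilon$ is built from Gaussian tail integrals, whose asymptotic series are algebraically independent. As a result, a finite sum of exponentials that vanishes along the trajectory must vanish on its whole span.

### 4.2 Why trajectories still look low-dimensional

Theorem 1 shows that the linear span of the trajectory contains every image, so the rank bound of [4] is attained. The numerical rank is far smaller.

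**Theorem 2.** *Let $p$ be uniform on $N$ images with pairwise distances in $[\kappa,1]$, and let $0<\eta\le1/2$. With probability at least $1-\eta$ over the seed, for every integer $b\ge2$ there is a subspace $E_b$ containing $x_T$ and $x_0$ such that*

$$
\sup_t\operatorname{dist}(x_t,E_b)\le2^{-b},\qquad \dim E_b\le Cb\Big(\kappa^{-2}\log\frac N{\kappa\eta}+\log b\Big).
$$

For fixed $\kappa$ and $\eta$, the distance to the best $k$-dimensional subspace therefore decays exponentially in $k/\log N$. The proof continues the flow to complex time (Appendix C).

### 4.3 Recovery at finite precision

For $0<\rho\le\kappa\le1$, let $\mathcal C(N,\kappa,\rho)$ be the class of uniform clouds of $N$ images with pairwise distances in $[\kappa,1]$, each image being at distance at least $\rho$ from the affine hull of the others. The last condition requires $N\le D+1$.

**Theorem 3.**

*(a) Given $N,D,\kappa,\rho,b$ and $0<\eta\le1/2$, there is a decoder with the following property. For every cloud in $\mathcal C(N,\kappa,\rho)$, with probability at least $1-\eta$ over the seed, its error on every $b$-bit record is at most*

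$$
2^{-b/3}\exp\Big(C\kappa^{-2}N\log\frac N{\rho\eta}\Big).
$$

*(b) Let $D\ge N$ and $2\le b\le cN/\log N$. For every decoder there is a regular simplex in $\mathcal C(N,1,1/\sqrt2)$ such that, with probability at least $1/3$ over the seed, the error on some $b$-bit record exceeds $1/3$.*

Part (a) has two ingredients (Appendix D). First, the random seed makes the traces of different images quantitatively independent. Second, if two clouds have nearly the same trajectory, their feedback terms differ by only a tiny multiple of the discrepancy between the clouds. All $N$ images can then be compared at once, which avoids the compounding errors of removing them one at a time. Part (b) follows from Theorem 2, because reflecting the training set across $E_b$ barely changes the trajectory.

**Summary.** Suppose $\kappa$ is a constant, and $\rho$, $\eta$ and the target error are at least inverse-polynomial in $N$. Then $O(N\log N)$ bits of precision reveal the whole training set. With fewer than $cN/\log N$ bits, no decoder can guarantee even constant accuracy on all such sets.

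## 5 Applications: smoothed training sets, probing the image manifold

### 5.1 Smoothing does not remove the information

One way to avoid outputting a training image exactly is to sample from $p*\mathcal N(0,\nu^2I)$. At noise level $s=\sigma_t/\alpha_t$, this mixture has the score that $p$ has at noise level $\sqrt{s^2+\nu^2}$. Its scaled trajectory $x_t/\alpha_t$ is therefore a reparameterized piece of the scaled trajectory of $p$ from the same seed. For known $\nu$, that piece determines the training set in the sense of Theorem 1, although the final sample is almost surely a new image. The same holds for a run that is stopped early, even during the nearly Gaussian phase that [1] proposes to skip.

### 5.2 Limits on probing the manifold with one trajectory

Theorem 2 limits what any analysis of a single exact-score trajectory can find. Apply to the training set any orthogonal map that fixes $E_b$ pointwise. The seed and the final image stay the same, and the trajectory moves by at most $2^{1-b}$. The projection of the trajectory onto $E_b$ is a valid $b$-bit record for all of these training sets at once. It says nothing about their orientation in the remaining $D-\dim E_b$ directions.

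## 6 Discussion

How far do these conclusions extend? They concern the exact score and the continuous-time ODE. Trained networks depart from the exact score [1], and floating-point arithmetic supplies far fewer bits than a realistic $N$ would require. Our results describe the information present in ideal retrieval dynamics, and do not give a practical extraction attack.

Three quantitative questions remain. The bounds in Theorem 3 differ by a factor of $\log^2N$. Our decoder is an exhaustive search. And for $N>D+1$ we prove exact identifiability, but no bound on the precision that suffices.

The results also suggest care in reading explained-variance statistics. For an exact point cloud score, the small principal components of a trajectory encode the rest of the training set, and the precision of the observation limits how much of it is visible.

## A Derivation of capture by a training image

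Absorption by training points is known [5, 6]. We need the following quantitative form.

Suppose all pairwise distances lie in $[\kappa,1]$, and let $0<\eta\le1/2$. For a large absolute constant $C_0$, take

$$
A^2\ge C_0\kappa^{-2}\log\frac2{\kappa\eta\pi_{\min}},\qquad\text{and put}\qquad \omega(a)=\pi_{\min}^{-1}e^{-\kappa^2a^2/4}. \tag{4}
$$

Say that the trajectory is *captured at $A$ by $y_0$* if, after centering at $y_0$, we have $|\langle u(A),v_i\rangle|\le Ar_i/8$ for all $i$.

**Lemma 4.** *Realize $z(A)$ as $AY+G$. With probability at least $1-\eta$, the trajectory is captured at $A$ by $Y$, in which case $u(A)=G$. Any trajectory captured at $A$ satisfies, for $a\ge A$,*

$$
|\langle u(a),v_i\rangle|\le Ar_i/4,\qquad |\dot u(a)|\le\sum_{i\ge1}w_i(a)\le\omega(a). \tag{5}
$$

*Consequently $x_0=y_0$, and $u$ has a limit $\epsilon$ with $|u(a)-\epsilon|\le2\omega(a)/(\kappa^2a)$.*

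*Proof.* By the Gaussian tail bound, capture by $Y$ fails with probability at most $2Ne^{-\kappa^2A^2/128}\le\eta$.

Suppose capture occurs. As long as $|u(a)-u(A)|\le\kappa/8$, the first bound in (5) holds. Then (2) gives $w_i\le(\pi_i/\pi_0)e^{-a^2r_i/4}$ for $i\ge1$, and hence the second bound. Finally, $\int_a^\infty\omega\le2\omega(a)/(\kappa^2a)$, which is less than $\kappa/8$ at $a=A$. So the condition never fails. ∎

## B Derivation of exact recovery

Rescale so that the diameter is at most $1$, and put $s_i=\langle\epsilon,v_i\rangle$. In this appendix, constants may depend on the clouds and the seed.

Almost every trajectory is captured and has distinct $s_1,\dots,s_n$. Indeed, for every large $A$, Lemma 4 gives capture and $|\epsilon-G|\le2\omega(A)/(\kappa^2A)$ with probability at least $1-\eta$. On this event, a tie forces $\min_{i\ne j}|\langle G,y_i-y_j\rangle|\le2\omega(A)/(\kappa^2A)$. Let $A\to\infty$ and then $\eta\to0$. From now on we fix a captured trajectory without ties.

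### B.1 Late-time expansion

Let $f_i(a)=as_i-a^2r_i/2$ for $i\ge1$. Order polynomials without constant term by their size for large $a$. If $g$ is smaller than $g'$ in this order, then $e^{g-g'}=O(e^{-ca})$. By (2) and Lemma 4,

$$
w_i=(\pi_i/\pi_0)\,e^{f_i}\big(1+O(e^{-ca})\big).
$$

Go through the $v_i$ in decreasing order of $f_i$, and keep each one that is not in the span of its predecessors. Relabel the kept vectors $v_1,\dots,v_d$. They form a basis of $V=\operatorname{span}\{v_i\}$.

In this basis, the $k$th coordinate of $\dot u$ receives contributions only from $v_k$ and from later vectors in the order. It therefore equals $(\pi_k/\pi_0)e^{f_k}(1+O(e^{-ca}))$. These $d$ functions have different orders of magnitude, so the values of $\dot u$ span $V$. Since $u-\epsilon\in V$ and $u\to\epsilon$, it follows that

$$
L=\operatorname{span}\{u(a)\}=V+\mathbb R\epsilon .
$$

In particular, $x_0+L$ contains every image. Integrating from $a$ to $\infty$ gives $a(u-\epsilon)=\sum_{k\le d}\chi_kv_k$, where

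$$
\chi_k=-\frac{\pi_k}{\pi_0}\,e^{f_k}\,aM_k(a)\big(1+O(e^{-ca})\big),\qquad M_k(a)=e^{-f_k(a)}\int_a^\infty e^{f_k}. \tag{6}
$$

Integration by parts gives an asymptotic series $\widehat M_k=1/(r_ka)+\cdots$ for $M_k$ in powers of $1/a$. Both the function and the formal series satisfy

$$
\dot M_k=q_kM_k-1,\qquad q_k=r_ka-s_k .
$$

### B.2 Independence of the tail integrals

The next lemma is of Kolchin–Ostrowski type [12]. We include the classical minimal-relation argument.

**Lemma 5.** *The series $\widehat M_1,\dots,\widehat M_d$ are algebraically independent over $\mathbb R(a)$.*

*Proof.* Suppose not. Choose a relation $P=\sum_\nu c_\nu(a)X^\nu$ whose leading monomial $X^\mu$ is smallest in graded lexicographic order, normalized so that $c_\mu=1$. Then $\mu\ne0$.

Differentiating $P(\widehat M)=0$ gives another relation. It has no monomial above $X^\mu$, and its coefficient at $X^\mu$ is $\mu\cdot q$. By minimality it equals $(\mu\cdot q)P$. Comparing coefficients,

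$$
\dot c_\nu+\big((\nu-\mu)\cdot q\big)c_\nu=\sum_j(\nu_j+1)c_{\nu+e_j}. \tag{7}
$$

Choose $k$ with $\mu_k>0$. For $j\ne k$ and $\nu=\mu-e_k+e_j$, equation (7) reads $\dot c_\nu=(q_k-q_j)c_\nu$. The logarithmic derivative of a nonzero rational function tends to zero at infinity, whereas $q_k-q_j$ is a nonzero polynomial. Hence $c_\nu=0$.

For $\nu=\mu-e_k$, equation (7) now reads $\dot c_\nu-q_kc_\nu=\mu_k$. A rational solution has no poles, because differentiation raises the order of a pole. It cannot be a polynomial either, because $\deg q_k=1$ and $\mu_k\ne0$. This is a contradiction. ∎

**Lemma 6.** *For finitely many distinct pairs $(h_l,\beta_l)\in L\times\mathbb R$, the functions $\exp(a\langle u(a),h_l\rangle-\beta_la^2/2)$ are linearly independent on every nondegenerate interval.*

*Proof.* Suppose there is a relation with nonzero coefficients $c_l$. By analyticity it holds for all $a$. Group its terms by the polynomial $g_l=a\langle\epsilon,h_l\rangle-\beta_la^2/2$:

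$$
\sum_g e^{g(a)}H_g(\chi(a))=0,\qquad H_g(\chi)=\sum_{l:\,g_l=g}c_l\exp\Big(\sum_k\chi_k\langle v_k,h_l\rangle\Big).
$$

Within a group, the vectors $(\langle v_k,h_l\rangle)_k$ are distinct, because $L=V+\mathbb R\epsilon$. So each $H_g$ is a nonzero entire function. Write $H_g=\sum_\mu H_{g,\mu}\chi^\mu$.

The coefficient of $a^2$ in $g+\mu\cdot f$ tends to $-\infty$ as $|\mu|\to\infty$. Among the pairs with $H_{g,\mu}\ne0$, there is therefore a largest value $g_*$ of $g+\mu\cdot f$. It is attained by finitely many pairs. Their multi-indices are distinct, since $g=g_*-\mu\cdot f$.

We have $|\chi|=O(e^{-ca^2})$, so we can truncate the Taylor series at an order for which the total remainder is $O(e^{g_*-a})$. Substitute (6) and divide by $e^{g_*}$. Since the $aM_k$ are bounded, this gives

$$
P(aM_1,\dots,aM_d)=O(e^{-ca})
$$

for a nonzero real polynomial $P$. Its asymptotic series $P(a\widehat M_1,\dots,a\widehat M_d)$ must then vanish, contradicting Lemma 5. ∎

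### B.3 Proof of Theorem 1

Define

$$
Z(\theta,\gamma)=\mathbb E\exp\big(\langle\theta,Y-y_0\rangle-\gamma|Y-y_0|^2/2\big),
$$

and define $\tilde Z$ in the same way from $\tilde Y\sim\tilde p$, with the same center $y_0$. The ODE of $p$ is $\dot u=\nabla_\theta\log Z(au,a^2)$, and likewise for $\tilde p$.

If $u$ solves both ODEs on an interval, then $Z\nabla\tilde Z-\tilde Z\nabla Z$ vanishes at $(au(a),a^2)$ on that interval. For $\theta\in L$, each coordinate of this expression is a finite sum of exponentials $e^{\langle\theta,h\rangle-\beta\gamma/2}$ with $h\in L$. By Lemma 6, it vanishes on all of $L\times\mathbb R$.

The components along $L$ show that $\tilde Z=\varphi(\gamma)Z$ on $L\times\mathbb R$, for a function $\varphi$ with $\varphi(0)=1$. The components along $L^\perp$ show that $\nabla\tilde Z\in L$ there. Write $\tilde Y=y_0+B+\xi$ with $B\in L$ and $\xi\in L^\perp$. Comparing the coefficients of $e^{\langle\theta,h\rangle}$ gives, for all $h\in L$ and all $\gamma$,

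$$
\mathbb E\big[e^{-\gamma|\xi|^2/2};B=h\big]=\varphi(\gamma)\,p(\{y_0+h\}),\qquad \mathbb E\big[\xi e^{-\gamma|\xi|^2/2};B=h\big]=0 .
$$

Setting $\gamma=0$ gives $y_0+B\sim p$. Linear independence of exponentials in $\gamma$ gives the remaining conditions in (3).

Conversely, (3) implies $\tilde Z=\varphi Z$ and $\nabla\tilde Z=\varphi\nabla Z$ on $L\times\mathbb R$, with $\varphi(\gamma)=\mathbb Ee^{-\gamma|\xi|^2/2}$. So $u$ solves the ODE of $\tilde p$.

If $\tilde p$ has at most $N$ points, then $\xi$ is a function of $Y$, and (3) forces $\xi=0$. If the images affinely span $\mathbb R^D$, then $L^\perp=\{0\}$. ∎

## C Derivation of the numerical rank bound

To prove Theorem 2, take equality in (4) and assume capture at $A$. Write (2) as

$$
\dot u=F(a,u)=\frac{\sum_{i\ge0}v_ie^{\phi_i}}{\sum_{i\ge0}e^{\phi_i}},\qquad \phi_i=a\langle u,v_i\rangle-a^2r_i/2,
$$

and extend the inner product bilinearly to complex $u$. We use Cauchy's existence theorem in the following form. If $F$ is holomorphic and $|F|\le M$ on

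$$
\{|a-a_*|\le h,\ |u-u(a_*)|\le Mh\},
$$

then the solution extends holomorphically to $|a-a_*|<h$ and satisfies $|u-u(a_*)|\le Mh$ there.

**Before capture.** Let $0\le a_*\le A$. Since $|\dot u|\le1$, we have $|\langle u(a_*),v_i\rangle|\le2A$. Take $h=1/(64A)$ and $M=2$. On the region above, each $\phi_i$ differs from its real central value by at most $1/8$. So the denominator of $F$ does not vanish, and $|F|\le e^{1/4}/\cos(1/8)\le M$.

**After capture.** Let $a_*\ge A$, and take $h=a_*/20$ and $M=\kappa/a_*$. On the region above, (5) gives $|\langle u,v_i\rangle|\le0.3\,a_*r_i$. Also $|a|\le1.05\,a_*$ and $\operatorname{Re}a^2\ge0.9\,a_*^2$. Hence $\operatorname{Re}\phi_i\le-\kappa^2a_*^2/8$ for $i\ge1$, while $\phi_0=0$. For large $C_0$, the denominator has modulus at least $1/2$, and $|F|\le2Ne^{-\kappa^2a_*^2/8}\le M$.

**Counting directions.** In both cases $Mh\le1$. By Cauchy's estimates, the degree-$b$ Taylor polynomial of $u$ at $a_*$ has error at most $2^{-b}$ on $|a-a_*|\le h/2$.

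Put $a_1^2=A^2+4b/\kappa^2$. Lemma 4 gives $|u(a)-\epsilon|\le2^{-b}$ for $a\ge a_1$. The interval $[0,A]$ is covered by $O(A^2)$ Taylor intervals. Since $a_1/A\le\sqrt{1+4b}$, the interval $[A,a_1]$ is covered by $O(\log b)$ more.

Let $E_b$ be the span of $x_T$, $y_0$, $\epsilon$ and the coefficients of all these Taylor polynomials, which are real vectors. Its dimension is at most $Cb(A^2+\log b)$, and $x_t=\alpha_ty_0+\sigma_tu(a)$ stays within $2^{-b}$ of it. The construction is measurable in the seed. ∎

## D Derivation of the precision bounds

For Theorem 3(a), set

$$
K=\frac N{\rho\eta},\qquad A^2=C_1\kappa^{-2}N\log K,\qquad \Lambda=(AK)^N,\qquad \omega=\omega(A)=NK^{-C_1N/4}.
$$

We write $X\lesssim Y$, or $X=O^*(Y)$, if $|X|\le\Lambda^CY$ for an absolute constant $C$ that does not depend on $C_1$. Since $A^2\le C_1K^4$, for any fixed $C$ we have $\Lambda^C\omega\le1/2$ once $C_1$ is large. We choose $C_1$ last, so that this holds for each of the finitely many exponents below.

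### D.1 A random seed separates the traces

For a trajectory captured at $A$, we now measure $s_i$ at time $A$. For $1\le i\le n$, put

$$
s_i=\langle u(A),v_i\rangle,\qquad \lambda_i=s_i-Ar_i\in[-2A,2A],\qquad g_i(\tau)=e^{\lambda_i\tau-r_i\tau^2/2}.
$$

Call a cloud in $\mathcal C(N,\kappa,\rho)$ and a seed a *good pair* if the trajectory is captured at $A$ and the following two conditions hold.

- **(G1)** $|s_i-s_j|\ge K^{-3}$ for $i\ne j$.
- **(G2)** For all real $c_i,d_i$,
$$
\max_i(|c_i|+|d_i|)\le\Lambda^{C_2}\sup_{0\le\tau\le1/A}\Big|\sum_i(c_i+d_i\tau)g_i(\tau)\Big| .
$$

**Lemma 7.** *For a suitable absolute $C_2$, every cloud in the class forms a good pair with the seed with probability at least $1-\eta$.*

*Proof.* By Lemma 4, outside an event of probability $\eta/3$ the trajectory is captured by $Y$ and $u(A)=G$. So we condition on $Y=y_0$ and bound the remaining failure probabilities with $s_i=\langle G,v_i\rangle$. Given the other $s_j$, the variable $s_i$ is Gaussian with standard deviation $\operatorname{dist}(v_i,\operatorname{span}_{j\ne i}v_j)\ge\rho$. In particular, (G1) fails with probability at most $N^2K^{-3}/(2\rho)\le\eta/3$.

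For (G2) we use a leave-one-out argument, as in smoothed analysis [13]. Let $\|Q\|$ be the Euclidean norm of the coefficients of a polynomial $Q$. Remez's inequality [14] states that

$$
\sup_I|Q|\le(4|I|/|S|)^{\deg Q}\sup_S|Q|
$$

for a measurable subset $S$ of an interval $I$. Together with the standard bound $\|Q\|\le C^{\deg Q}\sup_{[-1,1]}|Q|$, it gives

$$
\|Q\|\lesssim\sup_S|Q|\lesssim\|Q\|\qquad\text{if }\deg Q\le4N,\quad S\subset[-2A,2A],\quad |S|\ge K^{-3}. \tag{8}
$$

*Two separating functionals.* Fix $i$ and condition on the other $s_j$. To a functional $\mathcal LF=\sum_{k<2n}\gamma_kF^{(k)}(0)$ associate the polynomial

$$
H(\lambda)=\mathcal L\big[e^{\lambda\tau-r_i\tau^2/2}\big]=e^{-r_i\partial_\lambda^2/2}\sum_k\gamma_k\lambda^k .
$$

This correspondence is inverted by $e^{r_i\partial_\lambda^2/2}$, so $|\gamma|\lesssim\|H\|$. Moreover $\mathcal Lg_i=H(\lambda_i)$ and $\mathcal L[\tau g_i]=H'(\lambda_i)$.

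The functionals that vanish on $g_j$ and $\tau g_j$ for all $j\ne i$ form a space of dimension at least two. Choose $\mathcal L_1,\mathcal L_2$ in this space so that $H_1,H_2$ have orthonormal coefficient vectors. The choice does not involve $s_i$.

*Their Wronskian is not small.* Let $W=H_1H_2'-H_2H_1'$. Markov's inequality [14] gives $\sup|H_1'|\le(2N)^2\sup|H_1|$ on $[-1,1]$. So there is an interval $S\subset[-1,1]$ of length $1/(8N^2)$ on which $|H_1|\ge\frac12\sup_{[-1,1]}|H_1|\gtrsim1$.

Integrating $(H_2/H_1)'=W/H_1^2$ over $S$ gives $\sup_S|H_2-\beta H_1|\lesssim\|W\|$ for some real $\beta$. Since $\|H_2-\beta H_1\|\ge1$, (8) yields $\|W\|\gtrsim1$.

By (8) again, $|W|\gtrsim1$ on $[-2A,2A]$ outside a set of measure at most $K^{-3}$. The probability that some $\lambda_i$ falls in its exceptional set is at most $NK^{-3}/\rho\le\eta/3$.

*Conclusion.* Suppose that capture occurs and that no $\lambda_i$ is exceptional. Let $F=\sum_j(c_j+d_j\tau)g_j$, normalized so that $\max_j(|c_j|+|d_j|)=1$, and let $i$ attain the maximum. We have

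$$
\mathcal L_kF=c_iH_k(\lambda_i)+d_iH_k'(\lambda_i),\qquad k=1,2.
$$

Cramer's rule and Cauchy's estimates give

$$
1\lesssim\max_{k<2n}|F^{(k)}(0)|\lesssim\sup_{|\tau|\le1/A}|F| ,
$$

where $\tau$ is now complex. The two-constants theorem [15], applied to the disc of radius $2/A$ slit along $[0,1/A]$, gives an absolute $\vartheta\in(0,1)$ with

$$
\sup_{|\tau|\le1/A}|F|\le\Big(\sup_{[0,1/A]}|F|\Big)^{\vartheta}\Big(\sup_{|\tau|\le2/A}|F|\Big)^{1-\vartheta}.
$$

The last supremum is at most $CN$. Hence $\sup_{[0,1/A]}|F|\gtrsim1$, which is (G2). ∎

### D.2 Nearby trajectories have nearby training sets

**Lemma 8.** *If two good pairs have trajectories within $3\delta$ of each other, where $0<\delta\le1/4$, then their images can be matched to within $\delta^{1/3}e^{CA^2}$.*

*Proof.* Mark the second pair with tildes, and center each pair at its own endpoint. We work on the window $J=[A,A+1/A]$, and put $\tau=a-A$, $m_i=w_i(A)\le\omega$ and $\delta'=\delta^{1/3}$. The indices $i,j,k$ run from $1$ to $n$.

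*Step 1: the weights are nearly the functions $g_i$.* Differentiating (2) gives

$$
\dot w_i=w_i\big(\lambda_i-r_i\tau+\langle\psi,v_i\rangle+\zeta\big),\qquad \psi=u-u(A)+a\dot u,\qquad \zeta=\dot w_0/w_0 . \tag{9}
$$

By (5), $|\psi|\lesssim\omega$. Since all $N$ weights sum to one,

$$
\zeta=-\sum_iw_i\big(\lambda_i-r_i\tau+\langle\psi,v_i\rangle\big)=O^*(\omega).
$$

Integrating (9) gives $w_i=m_ig_i(\tau)(1+O^*(\omega))$. Hence $w_i+|\dot w_i|\lesssim m_i$. Applying (G2) and absorbing the $O^*(\omega)$ term, we obtain

$$
\max_i m_i(|c_i|+|d_i|)\lesssim\sup_J\Big|\sum_i(c_i+d_i\tau)w_i\Big|\qquad\text{for all real }c_i,d_i. \tag{10}
$$

*Step 2: the two sets of weights are nearly linearly related.* The endpoints satisfy $|y_0-\tilde y_0|\le3\delta$. Since $z=\sqrt{1+a^2}\,x_t$, the difference $f=u-\tilde u$ satisfies $|f|\lesssim\delta$ on $J$. Differentiating (9) and the formula for $\zeta$ once more shows that $|f'''|\lesssim1$ on $J$.

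Finite differences with step $\delta'/(4A)$ and Taylor's theorem now give $|f'|+|f''|\lesssim\delta'$ on $J$. In particular, $|\psi-\tilde\psi|\lesssim\delta'$.

Decompose $v_i=\sum_jB_{ji}\tilde v_j+v_i^\perp$, with $v_i^\perp$ orthogonal to every $\tilde v_j$. The basis dual to the $\tilde v_j$ has norms at most $1/\rho$, so $|B_{ji}|\le1/\rho$. Taking coordinates of $f'$ and $f''$ gives

$$
\tilde w_j=\sum_iB_{ji}w_i+O^*(\delta'),\qquad \dot{\tilde w}_j=\sum_iB_{ji}\dot w_i+O^*(\delta'). \tag{11}
$$

The orthogonal part of $f'$ gives $|\sum_iw_iv_i^\perp|\lesssim\delta'$. Applying (10) to its inner product with each unit vector yields $m_i|v_i^\perp|\lesssim\delta'$.

*Step 3: one number controls the mismatch.* Define

$$
\Delta=\delta'+\max_{i,j}\,m_i|B_{ji}|\big(|s_i-\tilde s_j|+|r_i-\tilde r_j|\big).
$$

For each $i$, let $j=j(i)$ minimize $|s_i-\tilde s_j|$. We claim that

$$
|B_{ji}-1|+|v_i-\tilde v_j|+\sum_{k\ne j}|B_{ki}|\lesssim\Delta/m_i . \tag{12}
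$$

The left side is always $O^*(1)$. So we may assume $\Delta/m_i\le\Lambda^{-C}$ for a sufficiently large absolute $C$.

By (G1) for the second pair, $|s_i-\tilde s_k|\ge K^{-3}/2$ for $k\ne j$. Hence $|B_{ki}|\lesssim\Delta/m_i$ for these $k$, and

$$
|v_i-B_{ji}\tilde v_j|\lesssim\Delta/m_i .
$$

It follows that $|B_{ji}|\ge\kappa/2$, and therefore $|s_i-\tilde s_j|+|r_i-\tilde r_j|\lesssim\Delta/m_i$. Comparing squared norms gives $|B_{ji}^2-1|\lesssim\Delta/m_i$.

It remains to fix the sign. By (G1) for the first pair, $|s_k-\tilde s_j|\ge K^{-3}/2$ for $k\ne i$, so $m_k|B_{jk}|\lesssim\Delta$. Now (11) gives

$$
0<\tilde w_j(A)=B_{ji}m_i+O^*(\Delta),
$$

which rules out $B_{ji}$ near $-1$. This proves (12).

*Step 4: the feedback is absorbed.* Sum (11) over $j$. By (12), $m_i|\sum_jB_{ji}-1|\lesssim\Delta$, so

$$
|w_0-\tilde w_0|+|\dot w_0-\dot{\tilde w}_0|\lesssim\Delta .
$$

Both $w_0$ and $\tilde w_0$ are at least $1/2$, so $|\zeta-\tilde\zeta|\lesssim\Delta$.

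Insert (11) into equation (9) for $\tilde w_j$, and use (9) for each $\dot w_i$. For every $j$ we obtain

$$
\sum_iB_{ji}w_i\big[(\lambda_i-\tilde\lambda_j)-(r_i-\tilde r_j)\tau\big]
=-\sum_iB_{ji}w_i\big[\langle\psi,v_i-\tilde v_j\rangle+\zeta-\tilde\zeta\big]+O^*(\delta').
$$

By (12), $m_i|B_{ji}|\,|v_i-\tilde v_j|\lesssim\Delta$ for all $i$ and $j$. Since $|\psi|\lesssim\omega$ and $m_i\le\omega$, the right side is $O^*(\omega\Delta+\delta')$.

Apply (10) to the left side, and recall that $s_i=\lambda_i+Ar_i$. The result is $\Delta\lesssim\omega\Delta+\delta'$. By the choice of $C_1$, this gives $\Delta\lesssim\delta'$.

*Step 5: conclusion.* Capture and (2) give $m_i\ge e^{-A^2}/2$. By (12), every image is therefore within $\delta'e^{CA^2}$ of an image of the second cloud. If this bound is below $\kappa/2$, the assignment is injective, and hence a matching. Otherwise any matching will do after enlarging $C$, since all distances between the two clouds are at most $3$. ∎

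**Proof of Theorem 3(a).** Trajectories of good pairs are continuous on $[0,T]$. We can therefore fix a countable list of good pairs whose trajectories are uniformly dense among them. Put $\delta=2^{-b}$. The decoder returns the cloud of the first listed pair whose trajectory is within $2\delta$ of the record, and a fixed list if there is none.

By Lemma 7, the true pair is good with probability at least $1-\eta$. In that case the search succeeds for every $b$-bit record, and the selected trajectory is within $3\delta$ of the true one. Lemma 8 gives the stated error. ∎

### D.3 Reflections hide the training set

**Proof of Theorem 3(b).** Let $\mathcal Y=\{e_1,\dots,e_N\}/\sqrt2\subset\mathbb R^D$, where the $e_i$ are standard basis vectors. This simplex and its orthogonal images belong to $\mathcal C(N,1,1/\sqrt2)$.

Apply Theorem 2 with $\eta=1/3$. If $c$ is small enough, then on an event $\Omega$ of probability at least $2/3$, the subspace $E_b$ exists and has dimension at most $N/16$. On $\Omega$, let $\Pi$ be the orthogonal projection onto $E_b$. Off $\Omega$, let $\Pi=I$. Put $R=2\Pi-I$.

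On $\Omega$, some $i\le N$ has $|\Pi e_i|\le1/4$. Then $\langle Re_i,e_j\rangle\le1/2$ for every $j$. So one point of $R\mathcal Y$ is at distance at least $1/\sqrt2>2/3$ from all of $\mathcal Y$. No list has error at most $1/3$ for both sets.

Let $U$ be an independent Haar-distributed orthogonal matrix. Consider the training set $U\mathcal Y$ with seed $Ux_T$, which is standard Gaussian and independent of $U$. Its trajectory is $Ux_t$, so $U\Pi x_t$ is a valid $b$-bit record.

The substitution $(U,x_T)\mapsto(UR,x_T)$ preserves the joint law. It also leaves the record unchanged, because $R\Pi=\Pi$. On $\Omega$, the decoder's error exceeds $1/3$ for at least one of $U\mathcal Y$ and $UR\mathcal Y$. Its failure probability is thus at least $\mathbb P(\Omega)/2\ge1/3$ on average over $U$, and hence for some fixed $U$. ∎
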